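# Non-instantaneous Impulsive Riemann–Liouville Systems with Rapid Periodic Impulses: Homogenization and Two Critical Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit of a semilinear Riemann–Liouville system of order $0<\eta<1$ with fixed lower limit when non-instantaneous impulses, starting at a fixed time, are repeated with period $\varepsilon\to0$. The linear part generates a $C_0$-semigroup on a Banach space, and the forcing is continuous and globally Lipschitz in the state. The impulses are Lipschitz, with sizes scaled by a scalar cell problem, and may occupy any fraction of the time. Two critical scales appear. Impulses that reset the state to zero produce an absorption term when their duration has order $\varepsilon^{1/(1-\eta)}$. Impulses that hold the state constant, followed by a zero integral initial condition, have no effect in the limit if they occupy a fixed fraction of the time. They produce a first-order time derivative when the gaps between them have order $\varepsilon^{1/\eta}$. An exact reciprocity law between the orders $\eta$ and $1-\eta$ links the two scales.

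## 1 Introduction

Homogenization replaces a rapidly oscillating problem by an effective one, which may contain terms absent from the original. The classical example is the "strange term" of Cioranescu and Murat [3] in a domain with many small holes. Caffarelli and Mellet [2] and Focardi [6] obtained such terms for fractional obstacle problems, including random and aperiodic perforations. There the operator is symmetric and the constraint on the holes is given in advance.

Non-instantaneous impulses, introduced by Hernández and O'Regan [7] (see also [1]), perforate the time axis. On each hole the state is prescribed in terms of its own last value. For a fractional equation, the outcome depends on whether the lower limit of the derivative is kept fixed or moved after each impulse [1,5].

Sahijwani, Sukavanam and Haq [12] constructed mild solutions for Riemann–Liouville systems with fixed lower limit. Their existence theorem requires smallness of a constant containing $(t_1/\delta)^\eta$, where $t_1$ and $\delta$ are the starting time and duration of the first impulse. It therefore excludes short, frequent impulses. More recently, Nakagawa [10] studied scalar linear fractional relaxation under periodic additive point impulses. Khalid [9] studied refinement limits for scalar Caputo equations whose memory is erased at each node, and obtained a memoryless equation after normalization. We know of no earlier work on the following question: *what does the system of [12] become when its impulses are repeated very rapidly?*

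The system is
$$
\begin{aligned}
&{}_0D_t^\eta z(t)=Az(t)+Bu(t)+h(t,z(t)),&&t\in J_r:=(p_r,t_{r+1}],\ r\ge0,\\
&z(t)=\psi_r(t,z(t_r)),&&t\in(t_r,p_r],\ r\ge1,\\
&{}_{p_r}I_t^{1-\eta}z(t)|_{t=p_r}=\psi_r(p_r,z(t_r)),&&r\ge1,\\
&{}_0I_t^{1-\eta}z(t)|_{t=0}=z_0,
\end{aligned}\tag{1.1}
$$
in a Banach space $Z$, with $0<\eta<1$ and $p_0=0$. We fix $t_1>0$ and take
$$
t_r=t_1+(r-1)\varepsilon,\quad p_r=t_r+\delta\quad(r\ge1),\qquad \ell=\varepsilon-\delta,\qquad \theta=\delta/\varepsilon\in(0,1).
$$
We call the $J_r$ *active intervals* and $\psi_r(p_r,z(t_r))$ the *restart*. We write $f(t,x)=Bu(t)+h(t,x)$.

The main result, Theorem 3, gives one effective equation for all behaviours of $\theta$, under the Lipschitz and scaling assumptions (H0)–(H2). Two special cases are the *reset* $\psi_r=0$ and the *hold*, given by $\psi_r(t,x)=x$ for $t<p_r$ with restart zero.

| Impulse | Scale | Limit for $t>t_1$ |
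|---|---|---|
| reset | $\delta\ll\varepsilon^{1/(1-\eta)}$ | ${}_0D_t^\eta y=Ay+f$ |
| reset | $\delta^{1-\eta}\sim\kappa\,\Gamma(2-\eta)\varepsilon$ | ${}_0D_t^\eta y+\kappa y=Ay+f$ |
| reset | $\delta\gg\varepsilon^{1/(1-\eta)}$, $\limsup\theta<1$ | $y=0$ |
| hold | $\ell\gg\varepsilon^{1/\eta}$ | ${}_0D_t^\eta y=Ay+f$ |
| hold | $\ell^\eta\sim\Gamma(1+\eta)\varepsilon/\gamma$ | $\gamma y'+{}_0D_t^\eta y=Ay+f$ |
| hold | $\ell\ll\varepsilon^{1/\eta}$ | $y=z(t_1)$ |

The term $\kappa y$ is the analogue in time of the term in [2,3]. The term $\gamma y'$ arises because the values on the holes depend on the solution. It gives the operator of the fractal mobile/immobile model [13].

Section 2 collects preliminary facts. Section 3 constructs correctors and proves the reciprocity law. Section 4 treats existence and stability. Section 5 proves the homogenization results by perturbed test functions, in the spirit of [3,4]. Examples and concluding remarks follow in Sections 6 and 7.

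## 2 Preliminary facts

The following assumption holds throughout.

**(H0)** $A$ generates a $C_0$-semigroup $T(t)$. The map $f$ is continuous on $[0,\infty)\times Z$ and Lipschitz in $x$ with constant $L$.

Put $k(t)=t^{\eta-1}/\Gamma(\eta)$ and $c_\eta=\eta/\Gamma(1-\eta)$. Recall that ${}_pI_t^\eta v=\int_p^tk(t-s)v(s)\,ds$ and ${}_pD_t^\eta=\frac d{dt}\,{}_pI_t^{1-\eta}$.

Let $\varpi_s$ be the probability density supported in $[0,\infty)$ with Laplace transform $e^{-s\lambda^\eta}$. For $\gamma\ge0$ define the strong integral
$$
P_\gamma(t)=\int_0^\infty T(s)\varpi_s(t-\gamma s)\,ds,\qquad\text{so that}\quad \widehat P_\gamma(\lambda)=(\gamma\lambda+\lambda^\eta-A)^{-1}.\tag{2.1}
$$
The kernel $P=P_0$ is the usual $t^{\eta-1}T_\eta(t)$ of [12,14], and $P=k+A(k*P)$. Hence (cf. [11, Ch. 1]), for integrable $G$, the function $v=P(\cdot-p)x+\int_p^\cdot P(\cdot-s)G(s)\,ds$ is the unique integrable solution of
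$$
v=k(\cdot-p)x+A\,{}_pI^\eta v+{}_pI^\eta G.\tag{2.2}
$$
We may therefore move a multiple of the identity from $A$ to $f$. After also passing to an equivalent norm, we assume $\|T(t)\|\le1$. Then $\|P(t)\|\le k(t)$.

Let $v$ be bounded in a left neighbourhood of $p$, with $(1+|s|)^{-1-\eta}v(s)$ integrable on $(-\infty,p)$. Its memory term is
$$
M_pv(t)=c_\eta\int_{-\infty}^p(t-s)^{-1-\eta}v(s)\,ds=O\big((t-p)^{-\eta}\big),\qquad t>p.
$$

**Definition 1.** Let $F$ be integrable and locally bounded on $(p,p']$. We say that *$D^\eta v=Av+F$ on $(p,p']$ with restart $x$* if
$$
v(t)=P(t-p)x+\int_p^tP(t-s)\big[F(s)+M_pv(s)\big]ds,\qquad p<t\le p'.\tag{2.3}
$$
The statement $D^\eta v=F$ means the same with $k$ in place of $P$.

By (2.2), if $D^\eta v=F$ and $Av$ is defined, continuous and integrable on $(p,p']$, then $D^\eta v=Av+(F-Av)$ with the same restart.

**Definition 2** ([12]). A function $z$, extended by zero for $t\le0$, is a *mild solution* of (1.1) if it satisfies the second line of (1.1) and, on each $J_r$:

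- $(t-p_r)^{1-\eta}z(t)$ is bounded and continuous;
- $D^\eta z=Az+f(\cdot,z)$ with restart $\psi_r(p_r,z(t_r))$, or $z_0$ if $r=0$.

Values of solutions at the single points $p_r$ are ignored below.

**Lemma 1.** *Let $w$ be real and $D^\eta w=F$ on $(p,p']$ with restart $\rho$. Let $\varphi$ be smooth, real or $Z$-valued, with $\varphi,\varphi'$ bounded on $(-\infty,p']$. Then $D^\eta(\varphi w)=\varphi F+[\varphi,w]$ with restart $\rho\varphi(p)$, where*
$$
[\varphi,w](t)=c_\eta\int_0^\infty\frac{\varphi(t)-\varphi(t-s)}{s^{1+\eta}}\,w(t-s)\,ds.
$$

*Proof.* The hypothesis says that ${}_pI_t^{1-\eta}w=\rho+\int_p^t(F+M_pw)$. We have
$$
{}_pI_t^{1-\eta}(\varphi w)=\varphi(t)\,{}_pI_t^{1-\eta}w-\frac1{\Gamma(1-\eta)}\int_p^t\frac{\varphi(t)-\varphi(s)}{(t-s)^\eta}w(s)\,ds.
$$
The last kernel vanishes on the diagonal and has $t$-derivative $O((t-s)^{-\eta})$. So the right side is absolutely continuous, with value $\rho\varphi(p)$ at $p$. On differentiating, the terms containing $\varphi'$ cancel. Subtracting $M_p(\varphi w)$ gives the formula. ∎

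Since $D^\eta1=0$ with restart zero, we get $D^\eta\varphi=[\varphi,1]$, the Marchaud derivative. In particular, $D^\eta e^{\lambda t}=\lambda^\eta e^{\lambda t}$ for $\lambda>0$.

## 3 Construction of correctors

In this section, constants depend only on $\eta$.

Consider real data $d=(F,\beta,\rho)$, with $F$ as in Definition 1 on $(0,\ell]$, $\beta\in C[0,1]$ and $\rho\in\mathbb R$. The *cell problem* asks for an $\varepsilon$-periodic function $U=U_d$ such that
$$
D^\eta U=F\ \text{ on }(0,\ell]\ \text{ with restart }\rho,\qquad U(\ell+\delta s)=\beta(s)\quad(0<s<1).
$$
Evaluating ${}_0I^\eta M_0U$ turns the first condition into
$$
U(t)=\rho k(t)+{}_0I_t^\eta F+\int_0^\infty\Pi(t,\xi)U(-\xi)\,d\xi,\qquad
\Pi(t,\xi)=\frac{\sin\pi\eta}{\pi}\,\frac{t^\eta}{\xi^\eta(t+\xi)}.\tag{3.1}
$$
Each $\Pi(t,\cdot)$ is a probability density, and the unknown values of $U$ enter only for $\xi\ge\delta$. Thus (3.1) is a fixed point equation for $V=U-\rho k-{}_0I^\eta F\in C_b((0,\ell])$, with contraction constant at most
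$$
q=\int_{\delta/\ell}^\infty\Pi(1,\xi)\,d\xi<1.
$$
So $U_d$ exists, is unique and is linear in $d$. Nonnegative data give $V\ge0$, and $U_{(0,1,0)}=1$.

**Definition 3.** The numbers $\tau=\tau_\eta(\ell,\delta)$ and $\sigma$, and the probability measure $\mu_\theta$ on $[0,1]$, are given by
$$
\tau=U_{(1,0,0)}(\ell),\qquad \sigma=\frac{\tau}{U_{(0,0,1)}(\ell)},\qquad \int\beta\,d\mu_\theta=U_{(0,\beta,0)}(\ell).
$$
The *effective value* of $d$ is $\bar d=U_d(\ell)/\tau$. Its *corrector* is $w_d=U_{(F-\bar d,\beta,\rho)}$, so that $w_d(\ell)=0$.

If $U$ solves the problem of period $1$, then $\varepsilon^\eta U(\cdot/\varepsilon)$ solves that of period $\varepsilon$ with data $(F(\cdot/\varepsilon),\varepsilon^\eta\beta,\varepsilon\rho)$. It therefore suffices to prove Theorem 1 and Lemma 3 for $\varepsilon=1$.

**Lemma 2.** *Let $\varepsilon=1$ and $\beta\in C^1$. The periodic distribution $D^\eta U$ with Fourier coefficients $(2\pi ij)^\eta\widehat U(j)$ is a measure. It consists of an atom $\rho$ at $0$, the density $F$ on $(0,\ell)$ and a density $\nu$ on $(\ell,1)$. Moreover,*
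$$
\rho+\int F+\int\nu=0,\qquad \|\nu\|_1\le|\rho|+\|F\|_1+C\theta^{1-\eta}\|\beta\|_{C^1}.
$$
*If $\beta=0$, then $\nu=-M_\ell U$.*

*Proof.* **Case 1:** $\beta=0$. Put $U^0=U\mathbf 1_{(0,\ell]}$ on the line. The function ${}_0I^{1-\eta}U^0$ jumps by $\rho$ at $0$ and is absolutely continuous afterwards. Its derivative is $F+M_0U$ on $(0,\ell)$ and $-M_\ell U^0$ on $(\ell,\infty)$, and both are integrable.

Summing the integer translates gives the stated form of $D^\eta U$. Its zeroth Fourier coefficient vanishes. If $F,\rho\ge0$, then $\nu\le0$, so $\|\nu\|_1=\rho+\|F\|_1$. Splitting the data into positive and negative parts gives the bound.

**Case 2:** general $\beta$. Let $Y$ equal $U$ on the impulse intervals and zero elsewhere. Then
$$
\|Y-Y(\cdot-s)\|_{L^1(0,1)}\le C\|\beta\|_{C^1}\min(s,\theta).
$$
The Marchaud integral for $D^\eta Y$ therefore converges in $L^1(0,1)$, with norm at most $C\theta^{1-\eta}\|\beta\|_{C^1}$. On $(0,\ell)$ it equals $-M_0Y$. Now apply Case 1 to $U-Y=U_{(F+M_0Y,0,\rho)}$. ∎

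The next identity resembles Keller's phase-interchange theorem for planar composites [8]. Here, interchanging the two kinds of interval also changes the order.

**Theorem 1.** *For all $\ell,\delta>0$,*
$$
\tau_\eta(\ell,\delta)\,\tau_{1-\eta}(\delta,\ell)=\ell+\delta.
$$
*In particular, $\tau_{1/2}(\varepsilon/2,\varepsilon/2)=\sqrt\varepsilon$, and in general*
$$
\ell^\eta/\Gamma(1+\eta)\le\tau\le\Gamma(2-\eta)\,\varepsilon\,\delta^{\eta-1}.\tag{3.2}
$$

*Proof.* Let $\ell+\delta=1$. Let $\chi_1,\chi_2$ be the solutions with data $(1,0,0)$ of the two cell problems. They are bounded and, within one period, supported in $[0,\ell]$ and $[0,\delta]$ respectively.

By Lemma 2, the functions $\nu_1=1-D^\eta\chi_1$ and $\nu_2=1-D^{1-\eta}\chi_2$ have integral one over a period. Modulo $1$ they are supported in $[-\delta,0]$ and $[-\ell,0]$, and both are bounded just to the left of $0$.

Let $H=\chi_1*\chi_2$ on the circle. Comparing Fourier coefficients gives
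$$
H'=(1-\nu_1)*(1-\nu_2)=\nu_1*\nu_2-1.\tag{3.3}
$$
In each of $\chi_1*\chi_2$ and $\nu_1*\nu_2$, the lengths of the two supporting intervals add up to one period. Hence $H(0)=0$ and, as $s\downarrow0$,
$$
H(-s)=\int_{\ell-s}^\ell\chi_1(\xi)\chi_2(1-s-\xi)\,d\xi=s\,\chi_1(\ell)\chi_2(\delta)+o(s),\qquad \int_{-s}^0\nu_1*\nu_2=O(s^2).
$$
Integrating (3.3) over $(-s,0)$ yields $\chi_1(\ell)\chi_2(\delta)=1$.

The lower bound in (3.2) follows from $V\ge0$. Applied to $\tau_{1-\eta}(\delta,\ell)$, it gives the upper bound. ∎

Introduce the periodic weights
$$
\omega(t)=(\ell/t)^{1-\eta}\ \text{ on }(0,\ell],\qquad
\Omega=\begin{cases}\ell^\eta\omega&\text{on }(0,\ell],\\ \tau&\text{on }(\ell,\varepsilon),\end{cases}
$$
and the norm $|d|=\|F/\omega\|_\infty+\|\beta\|_{C^1}/\tau+|\rho|/\ell$. Let $\mu_0=(1-\eta)(1-s)^{-\eta}ds$, and let $\mu_1$ be the unit mass at $s=1$.

**Lemma 3.**

*(i) Uniformly in $\varepsilon$ and $\theta$, we have $\tau\asymp\ell^\eta\theta^{\eta-1}$ and $\sigma\asymp\ell$.*

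*(ii) As $\theta\to0$, we have $\tau\sim\Gamma(2-\eta)\varepsilon\delta^{\eta-1}$, $\sigma\sim\varepsilon$ and $\mu_\theta\to\mu_0$ weakly. As $\theta\to1$, we have $\tau\sim\ell^\eta/\Gamma(1+\eta)$, $\sigma\sim\ell/\eta$ and $\mu_\theta\to\mu_1$ weakly.*

*(iii) $|\bar d|\le C|d|$ and $|w_d|\le C|d|\,\Omega$.*

*Proof.* Let $\varepsilon=1$. The bound for $w_d$ on $(\ell,1)$ is immediate.

**Case 1:** $\theta\ge1/2$. Put $N=\|F/\omega\|_\infty+|\rho|/\ell$. Then $|\rho k+{}_0I^\eta F|\le CN\ell t^{\eta-1}$, and the integral of this bound over $(0,\ell)$ is $O(N\ell^{1+\eta})$. Also $\Pi(t,\xi)\le\ell^\eta\xi^{-1-\eta}$, and $q$ is bounded away from $1$. Hence
$$
\|V\|_\infty\le C\big(\|\beta\|_\infty+N\ell^{1+2\eta}\big).
$$
In particular,
$$
\tau=\ell^\eta/\Gamma(1+\eta)+O(\ell^{1+2\eta}),\qquad U_{(0,0,1)}(\ell)=k(\ell)+O(\ell^{2\eta}),
$$
with nonnegative remainders. This proves the claims on $\tau$ and $\sigma$. It also gives $|U_d|\le C|d|\Omega$, and hence (iii). As $\ell\to0$, the density $\Pi(\ell,\cdot)$ concentrates at $\xi=0$, so $\mu_\theta\to\mu_1$ by (3.1).

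**Case 2:** $\theta\le1/2$. Put $N=\|F/\omega\|_\infty+|\rho|+\theta^{1-\eta}\|\beta\|_{C^1}$. By Lemma 2, the measure $D^\eta U$ has variation $O(N)$ per period.

The Weyl kernel $\sum_{j\ne0}(2\pi ij)^{-\eta}e^{2\pi ijt}$ differs from $k(t)$ by a bounded function on $(0,1)$ [15, Ch. XII, §8]. Writing $\langle U\rangle$ for the mean, we obtain for almost every $t$
$$
U(t)=\langle U\rangle+\int_{(t-1,t)}k(t-s)\,D^\eta U(ds)+O(N).
$$
For $t\in(0,\ell]$, the part $s\le0$ of the integral is $O(Nk(t))$, and so is ${}_0I_t^\eta F$. By continuity,
$$
|U(t)-\langle U\rangle|\le CNt^{\eta-1}\qquad\text{for all }t\in(0,\ell].\tag{3.4}
$$
For $t\in(\ell,1)$, the part $s\le\ell$ is at most $CNk(1/2)+{}_0I_\ell^\eta|F|=O(N)$. Thus
$$
\beta\big((t-\ell)/\theta\big)=\langle U\rangle+{}_\ell I_t^\eta\nu+O(N).
$$
Apply ${}_\ell I_t^{1-\eta}$ at $t=1$ and divide by $\theta^{1-\eta}/\Gamma(2-\eta)$. Using $\int\nu=-\rho-\int F$ and (3.4), we find
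$$
U(\ell)=\int\beta\,d\mu_0+\Gamma(2-\eta)\theta^{\eta-1}\Big(\rho+\int F\Big)+O(N).
$$
Together with (3.2) and $U_{(0,0,1)}(\ell)\ge k(\ell)$, this gives (i) and (ii). It also gives $N\le C|d|$ and $|\bar d|\le C|d|$.

Finally, apply (3.4) to $w_d$. Since $w_d(\ell)=0$, we get $|\langle w_d\rangle|\le C|d|$, and then $|w_d(t)|\le C|d|t^{\eta-1}$. ∎

From now on, periodic functions are translated so that the point $\ell$ of the cell falls at $t_1$. Put
$$
\mathfrak m(v)=\sup_{R>0}\frac1R\int_{t_1-R}^{t_1}\|v(s)\|\,ds.
$$

**Lemma 4.** *Let $\varepsilon\le1$. Then $\langle\Omega\rangle+\mathfrak m(\Omega)\le C\ell^\eta$. If $|w|\le\Omega$, then*
$$
\|[\varphi,w](t)\|\le C\ell^\eta\sup_{s\le t}\big(\|\varphi(s)\|+\|\varphi'(s)\|\big).
$$

*Proof.* By Lemma 3(i), $\langle\Omega\rangle\le\ell^\eta/\eta+\theta\tau\le C\ell^\eta$. This bounds the averages in $\mathfrak m(\Omega)$ with $R\ge\varepsilon/2$. Those with $R\le\ell$ are at most $\ell^\eta/\eta$, because $\omega$ decreases. If $\ell<R<\varepsilon/2$, then $\theta>1/2$ and $\tau\le C\ell^\eta$, which covers the remaining range.

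For the commutator it suffices to bound $\int_0^\infty\min(s,1)s^{-1-\eta}\Omega(t-s)\,ds$. The kernel is decreasing and integrable, so the range $s\ge\varepsilon$ contributes at most $C\langle\Omega\rangle$. In the range $s<\varepsilon$, the impulse intervals contribute at most $C\tau\delta^{1-\eta}\le C\ell^\eta$. At most two active intervals occur in that range, and each contributes at most
$$
\ell\int_p^t(t-\xi)^{-\eta}(\xi-p)^{\eta-1}d\xi=C\ell,
$$
where $p$ is its left endpoint. ∎

## 4 Existence and stability of mild solutions

The two existence statements use standard arguments.

**Proposition 1.** *If each $\psi_r(\cdot,x)$ is bounded and continuous on $(t_r,p_r)$, then (1.1) has a unique mild solution.*

*Proof.* Suppose $z$ is known before $p_r$. With $F=f(\cdot,z)$, the right side of (2.3) maps into itself the space of continuous functions on $J_r$ with finite norm $\sup(t-p_r)^{1-\eta}\|z(t)\|$. Its $j$-th iterate has Lipschitz constant at most $(L|J_r|^\eta)^j\Gamma(\eta)/\Gamma(j\eta+\eta)$, which tends to zero. Apply Banach's theorem successively for $r=0,1,\dots$ ∎

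On $(-\infty,t_1]$ the solution does not depend on the impulses. Call it $z^0$ there, and put $x_1=z^0(t_1)$.

**Proposition 2.** *Let $0\le\gamma<\infty$. Let $\Phi$ be continuous on $[t_1,\infty)\times Z$ and uniformly Lipschitz in its second variable. There is a unique function $y$, continuous on $(0,\infty)$, such that*
$$
y=z^0\ \text{ on }(-\infty,t_1],\qquad \gamma y'+{}_0D_t^\eta y=Ay+\Phi(t,y)\ \text{ on }(t_1,\infty).\tag{4.1}
$$
*The equation is understood in distributions after a resolvent of $A$ is applied.*

*Proof.* Take $t_1$ as the origin of time. Problem (4.1) says that $\gamma\partial_t+D^\eta-A$, applied to $y\mathbf 1_{\{t>t_1\}}$, equals $M_{t_1}z^0+\Phi(\cdot,y)$ plus an atom $\gamma x_1$ at the origin. Put $\tilde k(t)=t^{-\eta}/\Gamma(1-\eta)$ and $S=\gamma P_\gamma+\tilde k*P_\gamma$. By (2.1), the problem is equivalent to
$$
y=S(\cdot)x_1+P_\gamma*M_{t_1}(z^0-x_1)+P_\gamma*\Phi(\cdot,y).
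$$

We have $\|P_\gamma\|\le k_\gamma$, where $k_\gamma\ge0$ has Laplace transform $(\gamma\lambda+\lambda^\eta)^{-1}$. Since $\gamma k_\gamma+\tilde k*k_\gamma=1$, it follows that $\|S\|\le1$. For $x\in D(A)$, Laplace transforms give $S(t)x=x+\int_0^tP_\gamma(s)Ax\,ds$. By density, the first term is continuous and starts at $x_1$.

The function $M_{t_1}(z^0-x_1)$ is continuous for positive times and is $o(\tilde k)$ at the origin. Since $k_\gamma*\tilde k\le1$, cutting it off near the origin changes the second term by a uniformly small amount. So that term is continuous and starts at zero.

On each bounded interval, the last term is a contraction for the norm $\sup e^{-\lambda t}\|y(t)\|$ once $\lambda^\eta>\operatorname{Lip}\Phi$. ∎

Fix $a>t_1$. In the next two statements, hypotheses and conclusions concern times up to $a$ and indices $r\ge1$. The function $e$ satisfies $D^\eta e=Ae+F$ on each $J_r$, with restart $e_r$.

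**Lemma 5.** *Let $W$ be real, with $D^\eta W=G$ on each $J_r$ and restart $\rho_r$. Suppose that*
$$
\|F\|\le G,\qquad \|e_r\|\le\rho_r,\qquad \|e(t)-e(t_r)\|\le W(t)-W(t_r)\ \text{ on }(t_r,p_r).
$$
*Suppose also that $\|e(t_1)\|\le W(t_1)$ and $\int_{t_1-R}^{t_1}(W-\|e\|)\ge0$ for every $R>0$. Then $\|e\|\le W$ on $[t_1,a]$.*

*Proof.* For $t>t_1$, the function $s\mapsto(t-s)^{-1-\eta}$ on $(-\infty,t_1)$ is a positive mixture of indicators of intervals $(t_1-R,t_1)$. Hence $M_{t_1}(W-\|e\|)\ge0$.

Suppose $\|e\|\le W$ on $[t_1,t_r]$. The condition on increments extends this to $(t_r,p_r)$, so $\|M_{p_r}e\|\le M_{p_r}W$. Formula (2.3) and $\|P\|\le k$ then extend it to $J_r$. ∎

**Theorem 2.** *There are $C,\varepsilon_0>0$, depending only on $\eta,L,a$, such that the following holds for $\varepsilon\le\varepsilon_0$ and every $\theta\in(0,1)$. Suppose that $e/\omega$ is bounded on each $J_r$, that $\|e(t_1)\|\le\alpha$ and $\mathfrak m(e)\le\alpha$, and that*
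$$
\begin{gathered}
\|F\|\le L\|e\|+\alpha\omega,\qquad \|e_r\|\le\ell\,(L\|e(t_r)\|+\alpha),\\
\|e(t)-e(t_r)\|\le\tau\,(L\|e(t_r)\|+\alpha)\quad\text{on }(t_r,p_r).
\end{gathered}
$$
*Then $\|e\|\le C\alpha\omega$ on each $J_r$, and $\|e\|\le C\alpha(1+\tau)$ on each $(t_r,p_r)$.*

*Proof.* Let $w$ be the corrector for $d=(\omega,\tau,\ell)$, which has $|d|=3$. By Lemma 3 there is $C_0=C_0(\eta)$ with
$$
D^\eta w\ge\omega-C_0,\qquad |w|\le C_0\Omega,\qquad w(t_r)=0.\tag{4.2}
$$
Choose $\lambda$ so that $c=(C_0+1)\lambda^{-\eta}$ satisfies $Lc\le1/4$, and put $E(t)=e^{\lambda(t-t_1)}$.

Let $Q$ be the larger of $\|e(t_1)\|$ and the supremum of $\|e\|/(E\omega)$ over the active intervals. Put $N=LQ+\alpha$. Since $\omega(t_r)=1$, the forcing, restarts and increments of $e$ are bounded by $NE\omega$, $N\ell E(t_r)$ and $N\tau E(t_r)$ respectively.

Consider
$$
W=NE\,(c+w)+\alpha+NC_0\,\mathfrak m(\Omega).
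$$
For small $\varepsilon$, Lemma 4 gives $|[E,w]|\le1$ on $[t_1,a]$. By Lemma 1,
$$
D^\eta W\ge NE\,(c\lambda^\eta+\omega-C_0)-N\ge NE\omega.
$$
The restart of $W$ is $N\ell E(p_r)$. Since $E$ increases, $W(t)-W(t_r)\ge N\tau E(t_r)$ on $(t_r,p_r)$.

For $t\le t_1$ we have $W\ge\alpha+NC_0(\mathfrak m(\Omega)-\Omega)$. So the averages of $W$ over $(t_1-R,t_1)$ are at least $\alpha$. Also $W(t_1)\ge\alpha$.

Lemma 5 gives $\|e\|\le W$, and hence
$$
Q\le(LQ+\alpha)(c+C\ell^\eta)+\alpha.
$$
If $\varepsilon_0$ is so small that $LC\varepsilon_0^\eta\le1/4$, then $Q\le C\alpha$. Both conclusions follow. ∎

## 5 Homogenization results

Let $z_n$ be the mild solutions of a sequence of systems (1.1) with the same $A,f,z_0,t_1$. We omit the index $n$ from $\varepsilon,\delta,\ell,\theta,\tau,\sigma,t_r,p_r$ and $\psi_r$. The assumptions are as follows.

**(H1)** $\varepsilon\to0$, $\ \Gamma(1+\eta)\,\varepsilon\,\ell^{-\eta}\to\gamma\in[0,\infty]$, and $\mu_\theta\to\mu$ weakly.

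**(H2)** The impulses have the form
$$
\psi_r(t_r+\delta s,x)=x+\tau\,g_n(t_r,s,x)\quad(0<s<1),\qquad \psi_r(p_r,x)=\sigma\,b_n(t_r,x).
$$
Here $g_n$ and $b_n$ are continuous on $[t_1,\infty)\times[0,1]\times Z$ and $[t_1,\infty)\times Z$. They are Lipschitz in $x$ with constant $L$ (enlarged if necessary), and converge to $g$ and $b$ uniformly on compact sets.

Every sequence of periodic schedules with $\varepsilon\to0$ has a subsequence satisfying (H1).

**Theorem 3.** *Assume (H0)–(H2), and let $y=z^0$ on $(-\infty,t_1]$. If $\gamma<\infty$, let $y$ solve, in the sense of Proposition 2,*
$$
\gamma y'+{}_0D_t^\eta y=Ay+Bu(t)+h(t,y)+\int_{[0,1]}g(t,s,y)\,\mu(ds)+b(t,y),\qquad t>t_1.\tag{5.1}
$$
*If $\gamma=\infty$, let $y=x_1$ for $t>t_1$. Then, for every $a>t_1$,*
$$
\|z_n-y\|_{L^1(0,a;Z)}+\sup_{r\ge1}\ \sup_{t\in J_r,\ t\le a}\Big(\frac{t-p_r}{\ell}\Big)^{1-\eta}\|z_n(t)-y(t)\|\longrightarrow0.
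$$
*In particular, $\max_{t_r\le a}\|z_n(t_r)-y(t_r)\|\to0$.*

*Proof.* Fix $\alpha>0$. Constants $C$ are independent of $\alpha$ and $n$. The symbols $O$ and $o$ refer to $n\to\infty$ with $\alpha$ fixed, uniformly for $t\le a$.

Take a probability density $\zeta\in C_c^\infty(0,1)$ and put
$$
\varphi(t)=\int_0^1\zeta(s)\,j(j-A)^{-1}y(t+s/j)\,ds.
$$
Both $\varphi$ and $A\varphi$ are smooth and vanish for $t\le-1$. As $j\to\infty$, $\varphi\to y$ in $L^1(-\infty,a)$ and uniformly on $[t_1/2,a]$. So, for large $j$,
$$
\sup_{[t_1,a]}\|\varphi-y\|\le\alpha,\qquad \mathfrak m(\varphi-y)\le\alpha.\tag{5.2}
$$

**Case 1:** $\gamma<\infty$. Write the right side of (5.1) as $Ay+\Phi(t,y)$. The mollifier looks forward in time, so we may apply it to (5.1) at every $t\ge t_1$. Fix $j$ so large that, besides (5.2),
$$
\|\gamma\varphi'+D^\eta\varphi-A\varphi-\Phi(t,y(t))\|\le\alpha\qquad\text{on }[t_1,a].\tag{5.3}
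$$
Choose $\varphi_0,\dots,\varphi_m\in C_c^\infty(\mathbb R;D(A))$ and real polynomials $\beta_1,\dots,\beta_m$ such that, on $[t_1,a]\times[0,1]$,
$$
\|b(t,y(t))-\varphi_0(t)\|\le\alpha,\qquad \Big\|g(t,s,y(t))-\sum_{i=1}^m\beta_i(s)\varphi_i(t)\Big\|\le\alpha.\tag{5.4}
$$

Let $w_0$, $w_i$ and $w_*$ be the correctors for the data $(0,0,\sigma)$, $(0,\tau\beta_i,0)$ and $(0,-\delta s,0)$. On active intervals,
$$
D^\eta w_0=-1,\qquad D^\eta w_i=-\int\beta_i\,d\mu_\theta,\qquad D^\eta w_*=\gamma_n:=\frac\delta\tau\int s\,\mu_\theta(ds).
$$
By (3.2), $\delta/\tau\le\Gamma(1+\eta)\varepsilon\ell^{-\eta}$. Hence $\delta/\tau$ is bounded, and $\gamma_n\to0$ if $\gamma=0$. If $\gamma>0$, then $\theta\to1$, and Lemma 3(ii) gives $\gamma_n\to\gamma$. By Lemma 3(i) and (iii), all these correctors are $O(\Omega)$.

Set
$$
\tilde z=\varphi+\varphi'w_*+\sum_{i=0}^m\varphi_iw_i,\qquad e=z_n-\tilde z.
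$$
Then $\tilde z(t_r)=\varphi(t_r)$, and both $\tilde z-\varphi$ and $A(\tilde z-\varphi)$ are $O(\Omega)$. We check the hypotheses of Theorem 2.

*History.* By (5.2) and Lemma 4, $\|e(t_1)\|\le\alpha$ and $\mathfrak m(e)\le\alpha+o(1)$.

*Active intervals.* Lemmas 1 and 4 give
$$
D^\eta\tilde z=D^\eta\varphi+\gamma_n\varphi'-\varphi_0-\sum_{i=1}^m\varphi_i\int\beta_i\,d\mu_\theta+O(\ell^\eta).
$$
By (5.3) and (5.4), this differs from $A\varphi+f(t,y)$ by at most $3\alpha+o(1)$. Thus $D^\eta e=Ae+F$ with $F=f(t,z_n)+A\tilde z-D^\eta\tilde z$. Since $\Omega=\ell^\eta\omega$ and $\omega\ge1$ here,
$$
\|F\|\le L\|e\|+(C\alpha+o(1))\,\omega.
$$

*Impulse intervals.* For $t=t_r+\delta s$,
$$
\tilde z(t)-\tilde z(t_r)=\big[\varphi(t)-\varphi(t_r)-\delta s\,\varphi'(t)\big]+\tau\sum_{i=1}^m\beta_i(s)\varphi_i(t).
$$
The bracket is $O(\delta^2)=o(\tau)$. On the other hand, $z_n(t)-z_n(t_r)=\tau g_n(t_r,s,z_n(t_r))$. By (H2), (5.2) and (5.4),
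$$
\|e(t)-e(t_r)\|\le\tau\big(L\|e(t_r)\|+C\alpha+o(1)\big).
$$

*Restarts.* We have $e_r=\sigma\,[b_n(t_r,z_n(t_r))-\varphi_0(p_r)]$. Since $\sigma\le C\ell$,
$$
\|e_r\|\le C\ell\big(L\|e(t_r)\|+C\alpha+o(1)\big).
$$

Theorem 2 now applies with $CL$ and $C\alpha+o(1)$ in place of $L$ and $\alpha$. Also $\|\tilde z-y\|\le\alpha+O(\Omega)$ on $[t_1,a]$. The function $\omega$ has mean $1/\eta$ on each active interval, and $\langle\Omega\rangle\to0$. So the quantity in the theorem has upper limit at most $C\alpha$.

**Case 2:** $\gamma=\infty$. Fix $j$ so that (5.2) holds. Now $\varphi$ is constant on $[t_1,\infty)$. The function $e=z_n-\varphi$ satisfies the hypotheses of Theorem 2 with $CL$ and $O(1)$ in place of $L$ and $\alpha$. Hence $e=O(\omega)$ on the active intervals. Consequently its forcing, restarts and increments are bounded by $N\omega$, $N\ell$ and $N\tau$, with $N$ independent of $n$.

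Define the staircase function
$$
\Sigma(t)=\frac1{\Gamma(1+\eta)}\sum_{r\ge1}\min\{(t-p_r)_+,\ell\}^\eta.
$$
It is constant on impulse intervals. On $J_r$ it satisfies $D^\eta\Sigma=1+M_{p_r}(\Sigma(p_r)-\Sigma)\ge1$, with restart zero. Moreover, $\Sigma(a)=O(\ell^\eta/\varepsilon)\to0$.

With $w$ as in (4.2), Lemma 5 gives
$$
\|e\|\le\alpha+N\big(w+C_0\,\mathfrak m(\Omega)+C_0\Sigma\big)\le\alpha+o(1)+O(\Omega).
$$
Again the upper limit is at most $C\alpha$. Letting $\alpha\to0$ finishes both cases. ∎

**Remark 1.** The scales $\tau$ and $\sigma$ in (H2) cannot in general be enlarged. Take $Z=\mathbb R$, $A=0$, $f=0$, $z_0=1$ and $\gamma=0$. Let one of $g_n,b_n$ equal $\Lambda_nx$ with $\Lambda_n\to\infty$, and let the other vanish. By positivity of the kernels, $z_n$ eventually exceeds the solution with any fixed $\Lambda>0$ in place of $\Lambda_n$. The limit of the latter is at least $\Lambda\,{}_{t_1}I^\eta k$. Hence $\|z_n\|_{L^1(t_1,a)}\to\infty$.

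**Corollary 1.** *Assume (H0). Let $\Psi:[0,1]\times Z\to Z$ be continuous and uniformly Lipschitz in $x$, with $\Psi(1,\cdot)=0$. Let $b:Z\to Z$ be Lipschitz, and take*
$$
\psi_r(t_r+\delta s,x)=\Psi(s,x)+\varepsilon b(x),\qquad 0<s\le1.
$$
*Suppose $\varepsilon\to0$ and $\delta^{1-\eta}/(\Gamma(2-\eta)\varepsilon)\to\kappa\in[0,\infty]$.*

*(i) If $\kappa<\infty$, the convergence in Theorem 3 holds, with limit equation*
$$
{}_0D_t^\eta y=Ay+f(t,y)+b(y)+\kappa\Big((1-\eta)\int_0^1\frac{\Psi(s,y)}{(1-s)^\eta}\,ds-y\Big).
$$

*(ii) Suppose $\kappa=\infty$, $\limsup\theta<1$, $b=0$, and $\Psi(s,x)=\beta(s)x$ with scalar $\beta$ and $\max|\beta|<1$. Then $z_n\to0$ in $L^1(t_1,a;Z)$.*

*Proof.* In both parts $\gamma=0$.

(i) Here $\theta\to0$. By Lemma 3(ii), $1/\tau\to\kappa$, $\varepsilon/\sigma\to1$ and $\mu=\mu_0$. Apply Theorem 3 with $g_n=(\Psi+\varepsilon b-x)/\tau$ and $b_n=(\varepsilon/\sigma)b$.

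(ii) By (3.2), $\tau\to0$. Fix $\Lambda>L$. Let $v_n$ solve the scalar system with right side $Lv+\|f(t,0)\|$, initial datum $\|z_0\|$, impulses $v\mapsto(1-\Lambda\tau)v$ and restart zero. For large $n$ we have $1-\Lambda\tau\ge\max|\beta|$. Induction on $r$, using (2.3) and iteration of the positive operator $L\,{}_{p_r}I^\eta$, gives $\|z_n\|\le v_n$.

By Theorem 3 (applied along subsequences), $v_n\to v\ge0$ in $L^1(0,a)$, where ${}_0D_t^\eta v=(L-\Lambda)v+\|f(t,0)\|$ for $t>t_1$. Integrating this equation gives
$$
(\Lambda-L)\int_{t_1}^av\le{}_0I_{t_1}^{1-\eta}v+\int_{t_1}^a\|f(t,0)\|\,dt.
$$
The right side does not depend on $\Lambda$. Let $\Lambda\to\infty$. ∎

**Corollary 2.** *Assume (H0), $\varepsilon\to0$ and $\Gamma(1+\eta)\varepsilon\ell^{-\eta}\to\gamma\in[0,\infty]$. For the hold, the convergence in Theorem 3 holds. After $t_1$, the limit solves $\gamma y'+{}_0D_t^\eta y=Ay+f(t,y)$ if $\gamma<\infty$, and equals $x_1$ if $\gamma=\infty$.*

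*Proof.* Take $g_n=b_n=0$. The limit does not involve $\mu$, so it is the same along all subsequences satisfying (H1). ∎

**Remark 2.** In [12] the maps $\psi_r$ are continuous up to $t=p_r$. Those of Corollary 1 have this property. The hold acquires it after multiplication by $\min\{1,(p_r-t)/\xi_n\}$. For fixed $n$, the resulting change in $z_n$ tends to zero with $\xi_n$ in the norms of Theorem 3. This follows by induction on $r$ from (2.3), the bound $t^{1-\eta}\Pi(t,\xi)\le\xi^{-\eta}$ and dominated convergence. So Corollary 2 also holds for these continuous impulses if $\xi_n\to0$ fast enough.

## 6 Examples

**Example 1.** As in [12], take $\eta=2/3$ and $A=\partial_x^2$ on $L^2(0,\pi)$ with Dirichlet conditions. Let $f$ satisfy (H0). Resets of duration $\delta=\varepsilon^3$ occupy only a fraction $\varepsilon^2$ of the time, yet the limit is
$$
{}_0D_t^{2/3}y=y_{xx}-\frac{y}{\Gamma(4/3)}+f(t,y).
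$$
Holding the state for 99 per cent of each period has no effect in the limit. Holding it except for gaps of length $\ell=\varepsilon^{3/2}$ gives
$$
\Gamma(5/3)\,y_t+{}_0D_t^{2/3}y=y_{xx}+f(t,y).
$$

**Example 2.** Let $\eta=1/2$ and $\delta=\ell=\varepsilon/2$. For $\Lambda\in\mathbb R$, take $\psi_r(t,x)=(1-\Lambda\sqrt\varepsilon)x$ for $t<p_r$, with restart zero. Theorem 1 gives $\tau=\sqrt\varepsilon$ exactly. The limit equation is therefore
$$
{}_0D_t^{1/2}y=Ay-\Lambda y+f(t,y).
$$

**Example 3.** Let $T(t)$ be the right shift on $L^2(\mathbb R)$, with $h=0$ and $z_0=0$. Let the continuous control term vanish for $t\le t_1$ and be supported in $x\le0$. Without impulses its influence travels with infinite speed, since $P_0(t)$ involves $T(s)$ for all $s>0$. Under critical holds, with $0<\gamma<\infty$, formula (2.1) involves only $s\le t/\gamma$. The limit $y(t)$ then vanishes for $x>(t-t_1)/\gamma$. In the limit system, such a control needs time at least $\gamma X$ to affect the region $x>X$.

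## 7 Concluding remarks

Under (H0)–(H2), rapid periodic impulses with finite $\gamma$ leave the fractional derivative in place, add a reaction term, and may add a first-order derivative. Short impulses act through the quantity $\delta^{1-\eta}/\Gamma(2-\eta)$, and short gaps through $\ell^\eta/\Gamma(1+\eta)$. The reciprocity law of Theorem 1 exchanges these two quantities.

We have proved convergence without a rate, and only for periodic schedules and a fixed continuous control term. Rates for regular data, random schedules in the spirit of [2,6], and the cost of approximate controls as $\varepsilon\to0$ remain to be studied.
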